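# Fault-Tolerant Stream Aggregation with Pure Privacy from Pairwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted aggregator wants to learn, in every period, the sum of the values held by $n$ users. Each user sends one message, and an unknown number $\kappa$ of users fail. If a fraction $\gamma$ of the users is uncompromised, the Binary Protocol of Chan, Shi and Song achieves computational $(\epsilon,\delta)$-differential privacy with error $\tilde O(\epsilon^{-1}(\log n)^{1.5}\sqrt{(\kappa+1)\log(1/\delta)/\gamma})$. Later Gaussian schemes remove the powers of $\log n$, but keep the dependence on $\delta$.

Assuming only one-way functions, we obtain error $O(\epsilon^{-1}\sqrt{(\kappa+1)/\gamma})$ and computational privacy with $\delta=0$. Privacy holds against every static, semi-honest coalition that leaves $\gamma n$ users uncompromised. Accuracy holds for every failure set chosen independently of the keys. The one-time setup consists of independent pairwise keys. For $\epsilon\le1$ and $\kappa\le n/2$, we also show that this error, capped by the trivial bounds $\sqrt n/\epsilon$ and $n$, is optimal among one-message protocols that obtain information-theoretic pure privacy from independent shared seeds.

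## 1 Introduction

Consider a utility company that collects a reading from each of $n$ meters many times a day. It needs only the total, and the households do not trust it with their individual readings. The meters can be given keys once. After that they can only upload, and in any period some of them will be silent. How accurately can the company estimate the total over the meters that did report?

Rastogi and Nath [17] and Shi et al. [20] showed that, without failures, cryptography allows an error independent of $n$. Chan, Shi and Song [4] added fault tolerance. Suppose that each user is uncompromised independently with probability $\gamma$, and that $\kappa$ users fail. Their Binary Protocol is computationally $(\epsilon,\delta)$-differentially private. Subject to a technical condition, with probability $1-\eta$ its error is

$$O\left(\frac{(\log n)^{1.5}}{\epsilon}\sqrt{\frac{\kappa+1}{\gamma}}\sqrt{\Big(\log\log n+\log\frac1\delta\Big)\log\frac1\eta}\right).$$

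The best later bounds that we know of come from Gaussian noise that cancels between pairs of users [18, 21]. They have no factor depending on $n$, but they still pay $\sqrt{\log(1/\delta)}$, and so give nothing at $\delta=0$.

**Summary of contributions.** Throughout, compromise is static and semi-honest, and inputs and failures are independent of the protocol's randomness.

- *Pure privacy without logarithmic loss* (Theorem 2). Assuming one-way functions, our Jump Protocol is computationally $\epsilon$-differentially private whenever at least $\gamma n$ users are uncompromised. Its root mean squared error is $O(\epsilon^{-1}\sqrt{(\kappa+1)/\gamma})$, for all $\kappa$ at once. Each user holds $n$ keys and sends one integer per period.
- *Few keys* (Theorem 3). In the random compromise model of [4], a variant has the same error with $O(\gamma^{-1}(\log\log n+\log(1/\delta)))$ keys per user, provided that $n$ is at least of this order. Here $\delta>0$ affects only the number of keys.
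- *A matching lower bound* (Theorem 4). Consider one-message protocols whose setup gives independent seeds to subsets of the parties, and whose privacy is pure and information-theoretic against every coalition as above. For $\epsilon\le1$ and $\kappa\le n/2$, their optimal error is
$$\Theta\Big(\min\Big\{n,\ \frac{\sqrt n}{\epsilon},\ \frac1\epsilon\sqrt{\frac{\kappa+1}{\gamma}}\Big\}\Big).$$
Messages and estimators may be arbitrary. Thus, in this class, the costs of failure and of compromise must multiply.

| Scheme | Error, times $\epsilon$ | Privacy | Compromise | Values sent per user | Keys per user |
|---|---|---|---|---|---|
| Naive | $\sqrt n$ | $\epsilon$ | any | 1 | 0 |
| Binary [4] | $(\log n)^{1.5}\sqrt{V\log(\delta^{-1}\log n)}$ | $(\epsilon,\delta)$ | random | $O(\log n)$ | $O(\log n)$ |
| Gaussian [18, 21] | $\sqrt{V\log(1/\delta)}$ | $(\epsilon,\delta)$ | worst case | 1 | $O(n)$ |
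| **Theorem 2** | $\sqrt V$ | $\epsilon$ | worst case | 1 | $n$ |
| **Theorem 3** | $\sqrt V$ | $(\epsilon,\delta)$ | random | 1 | $O(\gamma^{-1}\log(\delta^{-1}\log n))$ |

**Table 1.** Here $V=(\kappa+1)/\gamma$. Errors are given up to constant factors and hold with constant probability. Privacy is computational when keys are reused across periods. Section 3.2 explains the Gaussian row.

**Techniques.** To the Gaussian noise shared by two users we add rare, large *jumps*, at $O(\log\log n)$ different scales. They increase the variance by only a constant factor. The main step (Theorem 1) shows that the joint density of the resulting noise has a Lipschitz logarithm at *every* point, with a constant independent of the number of users.

### 1.1 Related Work

Ács and Castelluccia [1] combined pairwise keys with Laplace noise split into Gamma shares, and we use both ideas. Their protocol recovers from failures through extra interaction. Grining et al. [8] use communication between users, and Won et al. [22] have users upload ciphertexts in advance.

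Cancelling Gaussian noise was analyzed by Sabater et al. [18] and Allouah et al. [2]. Vithana et al. [21] optimized it for a single round with dropouts and collusion, and proved a converse for Gaussian noise with linear decoding. This is the construction closest to ours. Recently, Pathegama et al. [16] showed that correlated noise can approach the accuracy of a trusted curator under pure privacy. They do not consider failures. They also leave the generation of the noise open, observing that their distribution does not directly decompose into pairwise terms.

Zero-sum noise of several magnitudes appears in the shuffle model [7], and multi-scale infinitely divisible noise in [9]. The proof of Theorem 1 uses the Mecke identity for Poisson variables [12], in the manner of switching arguments for random graphs [14]. Our lower bound combines the conditional independence used in lower bounds for local protocols [3, 5] with a derivative identity familiar from fingerprinting [6].

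## 2 Problem Definition and Assumptions

There are $n\ge2$ users. In period $t$, user $i$ holds $x_i^{(t)}\in[0,1]$. We drop $t$ when it is clear from the context.

**Communication model.** After a one-time setup, each user sends one message per period to the aggregator. No other messages are sent.

**Failure tolerance.** In each period, a set $F$ of $\kappa$ users fails. The other users do not know $F$. From the messages of $S=[n]\setminus F$, the aggregator must estimate $\sum_{i\in S}x_i$. Inputs and failure sets are arbitrary, but independent of the protocol's randomness.

### 2.1 Assumptions and Privacy Definitions

**Compromise.** Compromised users follow the protocol, but give their keys and inputs to the aggregator. They are chosen independently of the protocol's randomness. In the *worst-case model* they form any set that leaves at least $h$ users uncompromised, where $1\le h\le n$ is known; we then write $\gamma=h/n$. In the *random model* of [4], each user is uncompromised independently with probability $\gamma$.

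The adversary's *view* consists of the public parameters, the secrets of the aggregator and of the compromised users, and the messages of all users in all periods. It includes the messages of failed users, so late messages and false reports of failure do not harm privacy.

Let $\lambda$ be the security parameter. We assume that $n$, $\epsilon$, $1/\epsilon$ and the number of periods are polynomially bounded in $\lambda$. The setup does not depend on the number of periods. The following definition is adapted from [4, 15].

**Definition 1.** A protocol is *computationally $(\epsilon,\delta)$-differentially private* if the following holds for every uncompromised user $i$, all input streams $\mathbf x,\mathbf x'$ that differ in a single entry $x_i^{(t)}$, and every polynomial-time $\mathcal A$:
$$\Pr[\mathcal A(\mathrm{view}(\mathbf x))=1]\le e^\epsilon\Pr[\mathcal A(\mathrm{view}(\mathbf x'))=1]+\delta+\mathrm{negl}(\lambda).$$
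In the random model, the probabilities are conditioned on $i$ being uncompromised. When $\delta=0$ we call the privacy *pure*.

Our two main protocols use only a pseudorandom function (PRF), which exists if one-way functions do [10, 11].

## 3 Preliminaries

We write $e_i$ for the $i$th unit vector, $(a)_D=a(a-1)\cdots(a-D+1)$, and $a_+=\max\{a,0\}$. For an integer $a\ge0$ we have $(a-D)_+^D\le(a)_D\le a^D$.

### 3.1 Tool: Hiding a Shift

**Definition 2.** A random vector $Y$, with coordinates in $\mathbb R/Q\mathbb Z$, *hides $v$ at cost $c$* if, for all measurable $A$,
$$e^{-c}\Pr[Y\in A]\le\Pr[Y+v\in A]\le e^c\Pr[Y\in A].$$

The next fact is immediate from the definition.

**Fact 1.** If $Y$ hides $v$ and $v'$ at costs $c$ and $c'$, then it hides $v+v'$ at cost $c+c'$. Adding independent noise to $Y$ does not increase a cost. Neither does reducing $Y$ modulo $Q/k$ for a positive integer $k$.

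The following lemma reduces our task to hiding shifts whose coordinates sum to zero.

**Lemma 1.** Let $|H|=h$, and suppose that $Y\in(\mathbb R/Q\mathbb Z)^H$ hides every zero-sum $v\in\mathbb R^H$ at cost $a\|v\|_1$. Let $\Gamma_j,\Gamma'_j$, for $j\in H$, be Gamma variables of shape $1/h$ and scale $b$, independent of each other and of $Y$. Then $Y+\Gamma-\Gamma'$ hides $ue_i$ at cost $(2a+1/b)|u|$, for all $i\in H$ and $u\in\mathbb R$.

*Proof.* Write $\Gamma=\tau U$, where $\tau=\sum_j\Gamma_j$. By a standard property of Gamma variables, $\tau$ is exponential with mean $b$ and is independent of the probability vector $U$.

Let $u\ge0$. The vector $u(e_i-U)$ is zero-sum and has $\ell_1$ norm at most $2u$. Also, the density of $\tau+u$ is at most $e^{u/b}$ times that of $\tau$. Hence
$$\begin{aligned}\Pr[Y+\tau U-\Gamma'+ue_i\in A]&\le e^{2au}\Pr[Y+(\tau+u)U-\Gamma'\in A]\\&\le e^{2au+u/b}\Pr[Y+\Gamma-\Gamma'\in A].\end{aligned}$$
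For $u<0$, use $\Gamma'$ in the same way. The lower inequality of Definition 2 follows from the upper one, applied to $-u$ and $A-ue_i$. ∎

### 3.2 Two Baselines

In the *Naive Scheme*, each user adds Laplace noise of scale $1/\epsilon$. This is $\epsilon$-differentially private against any coalition, and the error is $O(\sqrt n/\epsilon)$.

In the *Gaussian Scheme* [18, 21], every pair of users shares a Gaussian of variance $\sigma^2/h$, which one of them adds and the other subtracts. Each user also adds a private Gaussian of the same variance. For $\epsilon<1$, taking $\sigma=O(\sqrt{\log(1/\delta)}/\epsilon)$ gives $(\epsilon,\delta)$-privacy. In the sum over $S$, only the private terms and the pairs with one failed member remain. The variance is therefore $(\kappa+1)(n-\kappa)\sigma^2/h$.

## 4 Jump Protocol: Achieving Pure Privacy

### 4.1 Intuition

**The challenge.** We want the variance of the Gaussian Scheme with $\sigma=O(1/\epsilon)$. With Gaussian noise alone this fails on unusually large messages, because the slope of the log-density is unbounded. Giving every pair a full Laplace variable repairs the tails, but then a single failure leaves $n-1$ of these variables uncancelled.

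**Jump idea.** We keep the Gaussians, and with small probability let a pair also transfer a large amount. A large message is then best explained by a jump. The difficulty is that a jump has two ends, and the adversary sees all messages. If only one message is large, the other end of the jump must in turn be explained by several smaller jumps, and so on.

We follow this recursion scale by scale. The likelihood ratio for a shift at user $i$ turns out to be proportional to the expected number of jumps leaving $i$, given all the messages. Many jumps of one size can be traded for one shift of the next size. So a large ratio at one scale forces a much larger ratio at the next. But messages are reduced modulo the top scale, where the ratio is exactly 1. This bounds the ratio at the bottom scale by a constant.

### 4.2 Building Block: Pairwise Jump Noise

For $\ell\ge0$, define the *size* and the *rate* of level $\ell$ by
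$$s_\ell=2^{2^\ell-1},\qquad \nu_\ell=\exp(-s_\ell/2^\ell).$$
The sizes are $1,2,8,128,\dots$, with $s_{\ell+1}=2s_\ell^2$. Direct summation gives $\sum_\ell\nu_\ell s_\ell^2<11$.

Fix integers $h\ge1$ and $K\ge0$. For each ordered pair $(j,k)$ of users, take independent variables
$$G_{jk}\sim N\big(0,\tfrac1{2h}\big),\qquad X_{jk\ell}\sim\mathrm{Poisson}(\nu_\ell/h)\quad(0\le\ell<K).$$
We call $X_{jk\ell}$ the number of level-$\ell$ jumps from $j$ to $k$. The *jump noise* on a set $B$ of users is the vector $Z^B$ given by
$$Z^B_j=\sum_{k\in B}(W_{jk}-W_{kj}),\qquad W_{jk}=G_{jk}+\sum_{\ell<K}s_\ell X_{jk\ell}.$$
The terms with $j=k$ cancel, and are kept only to simplify the proof. Each difference $W_{jk}-W_{kj}$ has mean zero and variance less than $23/h$.

**Theorem 1 (Jump Noise Hides Zero-Sum Shifts).** Let $|H|=h$ and $K\ge0$. Then $Z^H\bmod s_K$ hides every zero-sum $v\in\mathbb R^H$ at cost $10\|v\|_1$.

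*Proof.* The case $h=1$ is trivial, so let $h\ge2$. Let $\mathcal H$ be the zero-sum hyperplane in $\mathbb R^H$, and let $\mathcal L=s_K(\mathbb Z^H\cap\mathcal H)$.

The Gaussian part of $Z^H$ has covariance $I-\mathbf 1\mathbf 1^\top/h$, so it is a standard Gaussian on $\mathcal H$. Let $\phi$ be its density, and put $\Phi(y)=\sum_{w\in\mathcal L}\phi(y+w)$. This function is positive and bounded. The remaining part of $Z^H$ is
$$J(X)=\sum_{j,k,\ell}s_\ell X_{jk\ell}(e_j-e_k).$$
For $y\in\mathcal H$ and a function $f$ of $X$, define
$$\langle f\rangle_y=\mathbb E\big[f(X)\,\Phi(y-J(X))\big],\qquad p(y)=\langle1\rangle_y.$$
Then $p$ is the density of $Z^H$ modulo $\mathcal L$. It is positive and $\mathcal L$-periodic. It is also even, because reversing all jumps negates $J$. Since $\mathcal L\subseteq s_K\mathbb Z^H$, it suffices to prove that
$$|\ln p(y+v)-\ln p(y)|\le10\|v\|_1\qquad\text{for all }y,v\in\mathcal H.\tag{1}$$

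Fix $y\in\mathcal H$ and $i\in H$. For $0\le\ell\le K$, let
$$m_\ell=\frac1h\sum_{j\in H}\frac{p\big(y-s_\ell(e_i-e_j)\big)}{p(y)}.$$
By periodicity, $m_K=1$.

**Step 1: comparing consecutive levels.** Fix $\ell<K$, and put
$$D=s_{\ell+1}/s_\ell=2s_\ell,\qquad \rho=\nu_\ell/h,\qquad v_j=s_{\ell+1}(e_i-e_j).$$
Let $N_j=\sum_kX_{jk\ell}$ and $N'_j=\sum_kX_{kj\ell}$ count the level-$\ell$ jumps leaving and entering $j$. Let $T=\sum_jN_j=\sum_jN'_j$.

A Poisson variable $P$ of mean $\rho$ satisfies $\mathbb E[Pf(P)]=\rho\,\mathbb Ef(P+1)$. Write $1_{jk}$ for one additional level-$\ell$ jump from $j$ to $k$. Iterating the identity gives, for $d\ge1$ and $f\ge0$,
$$\mathbb E[(X_{jk\ell})_d\,f(X)]=\rho^d\,\mathbb Ef(X+d\cdot1_{jk}),\tag{2}$$
$$\mathbb E[(N_j)_d\,f(X)]=\rho^d\sum_{k_1,\dots,k_d\in H}\mathbb Ef(X+1_{jk_1}+\dots+1_{jk_d}).\tag{3}$$
In particular, (3) with $d=1$ gives
$$\langle N_i\rangle_y=\nu_\ell\,m_\ell\,p(y).\tag{4}$$
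We bound $\langle(N_i)_D\rangle_y$ in terms of $m_{\ell+1}$, treating small and large $T$ separately.

*Few jumps.* Here we move $D$ jumps from $i$ to a user who has few of them. Define
$$\Psi(X)=\rho^D\sum_{k_1,\dots,k_D\in H}\Phi\Big(y-J(X)-s_{\ell+1}e_i+s_\ell\sum_{r=1}^De_{k_r}\Big).$$
Two applications of (3), using $v_j+Ds_\ell e_j=s_{\ell+1}e_i$ in the second, give
$$\big\langle(N_i)_D\,\mathbf 1\{T<2Dh\}\big\rangle_y=\mathbb E\big[\mathbf 1\{T+D<2Dh\}\,\Psi(X)\big],$$
$$\big\langle(N_j)_D\,\mathbf 1\{N_j\le5D\}\big\rangle_{y-v_j}=\mathbb E\big[\mathbf 1\{N_j\le4D\}\,\Psi(X)\big]\qquad(j\in H).$$
The left side of the second identity is at most $(5D)^Dp(y-v_j)$. Whenever $T<2Dh$, at least half of the users $j$ have $N_j\le4D$. Averaging the second identity over $j$ and comparing it with the first, we get
$$\big\langle(N_i)_D\,\mathbf 1\{T<2Dh\}\big\rangle_y\le2(5D)^D\,m_{\ell+1}\,p(y).\tag{5}$$

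*Many jumps.* Here we merge $D$ parallel jumps. Condition on all the counts $N_j,N'_j$ and on the other levels. These data determine $J(X)$. The conditional probability of a table $(X_{jk\ell})_{j,k}$ is proportional to $\prod_{j,k}1/X_{jk\ell}!$. This is the distribution obtained by matching the $T$ starting points to the $T$ end points uniformly at random. So, for $T\ge D$, the conditional mean of $(X_{ij\ell})_D$ is
$$\frac{(N_i)_D\,(N'_j)_D}{(T)_D}.$$
If $T\ge2Dh$, convexity gives
$$\sum_j(N'_j)_D\ge\sum_j(N'_j-D)_+^D\ge h\Big(\frac Th-D\Big)^D\ge h\Big(\frac T{2h}\Big)^D.$$
Together with $(T)_D\le T^D$ and (2), this yields
$$h(2h)^{-D}\big\langle(N_i)_D\,\mathbf 1\{T\ge2Dh\}\big\rangle_y\le\sum_j\big\langle(X_{ij\ell})_D\big\rangle_y=\rho^D\sum_jp(y-v_j).$$
That is,
$$\big\langle(N_i)_D\,\mathbf 1\{T\ge2Dh\}\big\rangle_y\le(2\nu_\ell)^D\,m_{\ell+1}\,p(y).\tag{6}$$

**Step 2: solving the recursion.** The map $f\mapsto\langle f\rangle_y/p(y)$ is an expectation. Jensen's inequality and (4)–(6) therefore give
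$$(\nu_\ell m_\ell-D)_+^D\le\frac{\langle(N_i)_D\rangle_y}{p(y)}\le3(5D)^Dm_{\ell+1}.$$
Since $D\ge2$ and $1+5\sqrt3<10$, it follows that $\nu_\ell m_\ell\le10D\max\{1,m_{\ell+1}\}^{1/D}$. Taking logarithms and dividing by $s_\ell$, we obtain
$$\frac{(\ln m_\ell)_+}{s_\ell}\le\frac{(\ln m_{\ell+1})_+}{s_{\ell+1}}+\frac{\ln(20s_\ell)}{s_\ell}+2^{-\ell}.$$
Now $m_K=1$ and $\sum_\ell\ln(20s_\ell)/s_\ell<6$. Hence $m_0\le e^8$. As $y$ and $i$ were arbitrary and $p$ is even, for either sign we have
$$\frac1h\sum_jp\big(y\pm(e_i-e_j)\big)\le e^8p(y)\qquad\text{for all }y\in\mathcal H,\ i\in H.\tag{7}$$

**Step 3: from averages to all shifts.** The function $p$ is a positive combination of translates of $\phi$. Thus $p(y)e^{\|y\|_2^2/2}$ is a positive combination of exponentials of linear functions. By Hölder's inequality,
$$y\mapsto\ln p(y)+\tfrac12\|y\|_2^2\quad\text{is convex on }\mathcal H.\tag{8}$$
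In particular, $p(z+w)\,p(z-w)\ge e^{-2}p(z)^2$ whenever $\|w\|_2^2\le2$. By this, the convexity of $a\mapsto1/a$, and (7), every $z\in\mathcal H$ and $k\in H$ satisfy
$$\frac1h\sum_jp(z-e_k+e_j)\ge\frac{e^{-2}p(z)^2}{\frac1h\sum_jp(z+e_k-e_j)}\ge e^{-10}p(z).$$
Take $z=y+e_k-e_i$. By (7), the left side is at most $e^8p(y)$. Hence $p(y+e_k-e_i)\le e^{18}p(y)$.

By (8), the function $u\mapsto\ln p(y+u(e_k-e_i))+u^2$ is convex. We have just shown that it increases by at most 19 between $u=0$ and $u=1$. Therefore
$$\ln p\big(y+u(e_k-e_i)\big)-\ln p(y)\le19u$$
for $0\le u\le1$, and by iteration for all $u\ge0$. Every $v\in\mathcal H$ is a sum of vectors $u(e_k-e_i)$ whose coefficients $u\ge0$ add up to $\|v\|_1/2$. Applying the last bound to these vectors in turn, and doing the same for $-v$, proves (1). ∎

### 4.3 Jump Protocol: Construction

**Parameter choices.** Let $\sigma=40/\epsilon$ and $b=2/\epsilon$. Let $K\ge0$ be least such that $Q:=\sigma s_K\ge3n$.

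**Setup phase.** Every pair of users receives an independent PRF key, and every user has one private PRF key. The aggregator receives no secret.

**Periodic aggregation: user algorithm.** In period $t$, user $i$ evaluates her PRFs at $t$. From the key shared with $j$ she samples $W_{ij}$ and $W_{ji}$, and user $j$ obtains the same values. From her private key she samples Gamma variables $\Gamma_i,\Gamma'_i$ of shape $1/h$ and scale $b$. She sends
$$c_i=x_i+\sigma Z_i^{[n]}+\Gamma_i-\Gamma'_i\pmod Q,$$
rounded to the nearest multiple of $1/(\epsilon n)$.

The modulus $Q$ equals exactly $40ns_K$ such steps. For $\epsilon\le1$ we have $s_K=O(n^2)$, so the message has $O(\log n)$ bits and $K=O(\log\log n)$.

**Periodic aggregation: aggregator algorithm.** The aggregator takes the representative of $\sum_{i\in S}c_i \bmod Q$ in $[\frac{n-Q}2,\frac{n+Q}2)$, and outputs the point of $[0,|S|]$ closest to it.

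### 4.4 Theoretic Guarantees

**Theorem 2 (Pure Privacy and Error with $\kappa$ Failed Users).** Assume that one-way functions exist. Let $\epsilon>0$ and $1\le h\le n$. The Jump Protocol is computationally $\epsilon$-differentially private against every static, semi-honest coalition that leaves at least $h$ users uncompromised.

Fix a period, its inputs, and any set of $\kappa$ failed users. Put $V=(\kappa+1)n/h$. Then:

1. the mean squared error is $O(V/\epsilon^2)$;
2. for every $0<\eta<1$, with $L=\ln(8/\eta)$, the error is
$$O\Big(\frac{\sqrt{VL}+L\log L}{\epsilon}\Big)$$
with probability at least $1-\eta-\mathrm{negl}(\lambda)$.

The implied constants are absolute.

*Proof.* **Reduction to exact samples.** For privacy, replace by random functions the PRFs whose keys the adversary does not hold. For accuracy, replace all of them. This has a negligible effect on any efficient test.

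Each variable can be sampled by inverting its distribution function in polynomial time, to within $2^{-\lambda}$ of an exact sample except with probability $2^{-\lambda}$. Now substitute exact samples for those drawn from the random functions. A rounded message changes only if its unrounded value lies negligibly close to a rounding boundary. Every affected message contains an independent exact Gaussian term, or a Laplace term if $h=1$, whose density is polynomially bounded. So this event has negligible probability. We may therefore work with exact independent samples, and we call the result the *ideal* protocol.

**Privacy.** Suppose the streams differ at $x_i^{(t)}$. Choose a set $H$ of exactly $h$ uncompromised users that contains $i$. Condition on all randomness except the period-$t$ variables $W_{jk},\Gamma_j,\Gamma'_j$ with $j,k\in H$. The view is then a fixed function of
$$x_H+\sigma Z^H+\Gamma_H-\Gamma'_H\pmod Q.$$
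By Theorem 1, $\sigma Z^H\bmod Q$ hides each zero-sum $v$ at cost $(10/\sigma)\|v\|_1$. By Lemma 1, the whole noise hides $ue_i$ at cost $(20/\sigma+1/b)|u|=\epsilon|u|$. Since $|u|\le1$, privacy follows.

**Mean squared error.** The pairs inside $S$ cancel. Modulo $Q$, the sum of the messages is therefore $\sum_{i\in S}x_i+N+N_0$, where the rounding error satisfies $|N_0|\le1/(2\epsilon)$ and
$$N=\sigma\sum_{i\in S,\,j\in F}(W_{ij}-W_{ji})+\sum_{i\in S}(\Gamma_i-\Gamma'_i).$$
If $|N+N_0|<n$, there is no wraparound, because $Q\ge3n$. Otherwise the output is still within $n$ of the true sum. In both cases the error is at most $|N+N_0|$. Part 1 follows from
$$\mathbb EN^2\le\frac{23\sigma^2\kappa(n-\kappa)+2b^2(n-\kappa)}h=O(V/\epsilon^2).$$

**Tail bound.** Let $R=L+\ln V$, so that $R>2$. Call level $\ell$ *high* if $s_\ell/2^\ell\ge R$. The number of level-$\ell$ jumps from $S$ to $F$ is Poisson with mean at most $V\nu_\ell$, and the same holds from $F$ to $S$. On the high levels the numbers $s_\ell/2^\ell$ are distinct integers, so the rates of these levels sum to at most $2e^{-R}$. Hence some high jump contributes to $N$ with probability at most $4Ve^{-R}=\eta/2$.

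Let $N^*$ be $N/\sigma$ with the high levels removed. Since $s_\ell/2^\ell\ge2^{2^\ell/2-1}$, every remaining level has $2^\ell\le B:=2\log_2(2R)$. Let $|\theta|\le1/(2B)$. On the remaining levels we then have $e^{|\theta|s_\ell}\le\nu_\ell^{-1/2}$. Using $2(\cosh a-1)\le a^2e^{|a|}$, and adding the Gaussian, Poisson and Gamma contributions, we get
$$\ln\mathbb Ee^{\theta N^*}\le\frac{V\theta^2}2+V\theta^2\sum_\ell s_\ell^2\nu_\ell^{1/2}-V\ln\Big(1-\frac{\theta^2}{400}\Big)=O(V\theta^2).$$
Apply Markov's inequality with $\theta=\pm\min\{\sqrt{L/V},1/(2B)\}$. It gives $|N^*|=O(\sqrt{VL}+BL)$ except with probability $2e^{-L}\le\eta/2$. If $\ln V\le L$, then $B=O(\log L)$. Otherwise $BL=O((\ln V)^2)=O(\sqrt V)$. This proves part 2. ∎

In the random model, take $h=\lceil\gamma n/2\rceil$. By a Chernoff bound, the protocol is then computationally $(\epsilon,e^{-\gamma n/8})$-differentially private, and $V\le2(\kappa+1)/\gamma$. For smaller $\delta$, the error bound of [4] is already no better than that of the Naive Scheme.

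### 4.5 Fewer Keys under Random Compromise

When compromise is random, each user needs only a few partners. We arrange small groups of users in a tree and put more noise near the root, where a given user is unlikely to be placed.

**Theorem 3 (Few Keys).** Assume that one-way functions exist, and that each user is uncompromised independently with probability $\gamma$. Let $\epsilon>0$ and $0<\delta<1$, and suppose that
$$m:=\Big\lceil\frac8\gamma\ln\frac{\log_2(2n)}\delta\Big\rceil\le n.$$
There is a computationally $(\epsilon,\delta)$-differentially private protocol in which each user holds at most $8m$ keys and sends one integer per period. For all fixed inputs and every fixed set of $\kappa$ failed users, its mean squared error over the setup randomness is $O((\kappa+1)/(\gamma\epsilon^2))$.

*Proof.* We obtain privacy parameter $2\epsilon$, and the theorem follows by halving $\epsilon$. Keep $\sigma,b,K,Q$ as in Section 4.3, and put $h=\lceil\gamma m/2\rceil\ge2$.

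**Construction.** Split the users into $M=\lfloor n/m\rfloor$ groups with sizes in $[m,2m)$. Consider the tree on $\{1,\dots,M\}$ in which the parent of $w>1$ is $\lfloor w/2\rfloor$. At setup, assign the groups to its nodes by a uniformly random, public cyclic shift. Let $d(w)=\lfloor\log_2(M/w)\rfloor$. This quantity strictly increases from a node to its parent.

For each $w>1$, the groups at $w$ and at its parent form a *block* $B_w$. Its members add an independent copy of $(d(w)+1)^2\sigma Z^{B_w}$ to their inputs. The root group forms one more block $B_1$, whose members add $\sigma Z^{B_1}+\Gamma-\Gamma'$. Rounding and decoding are unchanged. A user shares keys only within her own group and at most three adjacent groups.

**Privacy.** The path from the group of user $i$ to the root has at most $\log_2(2n)$ nodes. Each group on it has fewer than $h$ uncompromised members with probability at most $e^{-\gamma m/8}$. So, except with probability $\delta$, all of them have at least $h$. In that event, pass to exact samples as in Theorem 2. Choose uncompromised users $i=i_0,i_1,\dots,i_r$, one from each group on the path, and write
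$$ue_i=\sum_{a=1}^ru(e_{i_{a-1}}-e_{i_a})+ue_{i_r},\qquad|u|\le1.$$
The root block hides the last term at cost $\epsilon$, as in Theorem 2. If $i_{a-1}$ lies at node $w$, apply Theorem 1 to $h$ uncompromised members of $B_w$ that include $i_{a-1}$ and $i_a$. Their noise hides the $a$th term at cost $\epsilon/(2(d(w)+1)^2)$. This holds modulo $(d(w)+1)^2Q$, and hence modulo $Q$. The values $d(w)$ along the path are distinct, so by Fact 1 the total cost is at most $\epsilon+\frac\epsilon2\sum_{k\ge1}k^{-2}<2\epsilon$.

**Error.** Given the placement, the uncancelled terms are independent and have mean zero. The Gamma terms contribute variance $O(mb^2/h)$. A failed user at node $w$ lies in at most three blocks, each with fewer than $4m$ members and scale at most $(d(w)+1)^2\sigma$. She therefore contributes variance $O((d(w)+1)^4\sigma^2m/h)$. Her node is uniformly distributed, so $\Pr[d(w)\ge k]\le2^{-k}$ and $\mathbb E(d(w)+1)^4=O(1)$. Since $m/h\le2/\gamma$, the bound follows. ∎

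### 4.6 A Matching Lower Bound

We now consider a single period, and number the aggregator as party $0$.

**Definition 3.** In a *seed protocol* there are independent random variables $R_A$, one for each nonempty $A\subseteq\{0,\dots,n\}$, and $R_A$ is known to the parties in $A$. The message $c_j$ is any function of $x_j$ and the seeds of user $j$. The estimate is any function of $S$, $c_S$ and the aggregator's seeds.

The protocol is *$(\epsilon,h)$-private* if, for every $H\subseteq[n]$ with $|H|\ge h$, the view
$$Y_H=\big(c_H,(R_A)_{A\not\subseteq H}\big)$$
is an $\epsilon$-differentially private function of $x_H$, against unbounded adversaries.

The Naive Scheme and the ideal Jump Protocol are both $(\epsilon,h)$-private seed protocols.

**Theorem 4 (Lower Bound for Seed Protocols).** Let $0<\epsilon\le1$, $1\le h\le n$ and $0\le\kappa\le n/2$. Put $V=(\kappa+1)n/h$ and
$$\Delta=\min\{n,\ \sqrt n/\epsilon,\ \sqrt V/\epsilon\}.$$
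For every $(\epsilon,h)$-private seed protocol, there are an input in $\{0,1\}^n$ and a set of $\kappa$ failed users for which the error is at least $\Delta/16000$ with probability at least $1/4$.

The idea is to split the functioning users into about $n/h$ groups, and to charge the *same* $\kappa$ failures to every group.

*Proof.* Suppose, to the contrary, that for every input and failure set the error is below $\Delta/16000$ with probability greater than $3/4$. If $\Delta<8000$, the aggregator can then distinguish the inputs $0$ and $e_j$, for $j\in S$. Privacy would require $3/4<e^\epsilon/4$, which is false. So $\Delta\ge8000$. We may also assume $h\ge\kappa$, since replacing $h$ by $\max\{h,\kappa\}$ preserves both privacy and $\Delta$.

**A random instance.** Let $g=\min\{h,n-\kappa\}$ and $r=\lfloor(n-\kappa)/g\rfloor$, so that $r\le n/h$. Partition $[n]$ uniformly at random into a set $F$ of size $\kappa$ and sets $S_1,\dots,S_r$ of fixed sizes in $[g,2g)$. Each set $H_a=S_a\cup F$ has size between $h$ and $3h$. Let the inputs be independent bits of mean $\alpha$, and let $f(\alpha)$ be the probability that the estimate is at least $\Delta/800$. This is a polynomial in $\alpha$.

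For $0<\alpha<1$, put $\xi_j=(x_j-\alpha)/(\alpha(1-\alpha))$. For a given partition, let $\mathcal R$ consist of the seeds $R_A$ such that $A$ is contained in no $H_a$. These include the aggregator's seeds. Define
$$\Lambda=\mathbb E\Big[\sum_{j\in S}\xi_j\ \Big|\ \mathcal R,c_S\Big],\qquad\Lambda_a=\mathbb E\Big[\sum_{j\in S_a}\xi_j\ \Big|\ \mathcal R,c_{S_a}\Big].$$
Differentiating the product distribution of $x_S$ gives
$$f'(\alpha)=\mathbb E\big[\mathbf 1\{\text{estimate}\ge\Delta/800\}\,\Lambda\big]\le(\mathbb E\Lambda^2)^{1/2}.$$
No seed outside $\mathcal R$ is known in two different groups. So, given $\mathcal R$, the pairs $(x_{S_a},c_{S_a})$ are independent. Consequently $\Lambda=\sum_a\Lambda_a$, and the summands are conditionally independent with mean zero. Hence $\mathbb E\Lambda^2=\sum_a\mathbb E\Lambda_a^2$.

**One group.** Condition on $H_a=H$. For $j\in H$, let $\mu_j=\mathbb E[\xi_j\mid Y_H]$. This variable does not depend on which members of $H$ form $F$. Let $\omega\in[e^{-\epsilon},e^\epsilon]$ be the likelihood ratio of $Y_H$ between $x_j=1$ and $x_j=0$. By Bayes' rule,
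$$|\mu_j|=\frac{|\omega-1|}{\alpha\omega+1-\alpha}\le e^\epsilon-1\le2\epsilon.$$
The pair $(\mathcal R,c_{S_a})$ is a function of $Y_H$. For $\kappa=0$, this already gives $|\Lambda_a|\le2\epsilon|H|$. For $\kappa\ge1$, the pair is also independent of $x_F$, so $\mathbb E[\mu_j\mid\mathcal R,c_{S_a}]=0$ for every $j\in F$. Therefore
$$\Lambda_a=\mathbb E\Big[\sum_{j\in H}\mu_j-\frac{|H|}\kappa\sum_{j\in F}\mu_j\ \Big|\ \mathcal R,c_{S_a}\Big].$$
Apply Jensen's inequality, and then average over $F$, which is a uniform $\kappa$-subset of $H$. The mean of $\kappa$ values sampled without replacement from a population in $[-2\epsilon,2\epsilon]$ has variance at most $4\epsilon^2/\kappa$. In both cases, then,
$$\mathbb E\Lambda_a^2\le\frac{4\epsilon^2|H|^2}{\max\{\kappa,1\}}\le\frac{72\epsilon^2h^2}{\kappa+1}.$$

**Conclusion.** Summing over the groups gives $\mathbb E\Lambda^2\le72\epsilon^2n^2/V$, and so $f'(\alpha)\le9n/\Delta$. At $\alpha_1=\Delta/(100n)$ we get
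$$f(\alpha_1)\le f(0)+0.09<0.34.$$
On the other hand, at $\alpha_1$ the true sum is binomial with mean at least $\Delta/200\ge40$. By Chebyshev's inequality, it is at least $\Delta/400$ with probability at least $0.9$. The assumed accuracy now gives $f(\alpha_1)\ge0.9\cdot0.75$, a contradiction. ∎

The bound is attained for all $\kappa$ simultaneously. Run the ideal Jump Protocol and the Naive Scheme side by side, each with parameter $\epsilon/2$. The aggregator uses the first if $V\le n$ and the second otherwise, and clips the result to $[0,n]$. The root mean squared error is $O(\Delta)$.

## 5 Discussions

**More powerful setup.** The factor $1/\gamma$ in Theorem 4 does not extend to all computationally private protocols, if indistinguishability obfuscation [13] and one-way functions exist. Here is a protocol for bit inputs that avoids it.

A dealer chooses puncturable PRF keys $k_0,\dots,k_n$, and gives $k_j$ to user $j$ for $j\ge1$. In period $t$, the key $k_j$ determines an integer $z_j$ with mass proportional to $e^{-\epsilon|z|/2}$. The aggregator receives an obfuscation of a suitably padded circuit for $t\mapsto\sum_{j=0}^nz_j$. User $j$ sends $x_j+z_j$. Subtracting the circuit's output from the sum of the messages leaves the error $-z_0-\sum_{j\in F}z_j$, whose variance is $O((\kappa+1)/\epsilon^2)$.

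Privacy follows by the punctured programming method of Sahai and Waters [19]. If the streams differ at $x_i^{(t)}$, puncture $k_0$ and $k_i$ at $t$ and hard-wire the circuit's output there. Then replace the two PRF values at $t$ by random strings. The view now depends on $x_i,z_i,z_0$ only through $(x_i+z_i,\ z_0+z_i)$. A change of $x_i$ is offset by opposite unit shifts of $z_i$ and $z_0$, at total cost $\epsilon$. This holds even if all other users are compromised. We do not know whether one-way functions alone suffice for such a guarantee with a reusable setup.

**Setup and running time.** The keys of Theorems 2 and 3 are independent, so authenticated pairwise key agreement can replace the dealer. In each period, a user draws $O(n(K+1))$ samples in Theorem 2 and $O(m(K+1))$ in Theorem 3. The Binary Protocol needs only $O(\log n)$ encryptions. Our improvement in the error is asymptotic: the constants in Theorem 1 are large, and we have not optimized them.

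## 6 Conclusion

Against static, semi-honest compromise, reusable pairwise keys suffice for fault-tolerant aggregation with pure computational privacy and error $O(\epsilon^{-1}\sqrt{(\kappa+1)/\gamma})$. This removes every factor in $n$ and $\delta$ from the error bound of [4]. For $\epsilon\le1$ and $\kappa\le n/2$, no purely private seed protocol improves by more than a constant factor on the best of this bound and the two trivial ones.

## References

1. G. Ács and C. Castelluccia. I have a DREAM! (DiffeRentially privatE smArt Metering). In *Information Hiding*, 2011.
2. Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui. The privacy power of correlated noise in decentralized learning. In *ICML*, 2024.
3. A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*, 2008.
4. T-H. H. Chan, E. Shi, and D. Song. Privacy-preserving stream aggregation with fault tolerance. In *Financial Cryptography*, 2012.
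5. T-H. H. Chan, E. Shi, and D. Song. Optimal lower bound for differentially private multi-party aggregation. In *ESA*, 2012.
6. C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.
7. B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, and A. Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. arXiv:2109.13158, 2021.
8. K. Grining, M. Klonowski, and P. Syga. Practical fault-tolerant data aggregation. arXiv:1602.04138, 2016.
9. C. Harrison and P. Manurangsi. Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\varepsilon$ regime. arXiv:2504.05202, 2025.
10. J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
11. O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *J. ACM*, 1986.
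12. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
13. A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.
14. B. McKay and N. Wormald. Uniform generation of random regular graphs of moderate degree. *J. Algorithms*, 1990.
15. I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. In *CRYPTO*, 2009.
16. M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.
17. V. Rastogi and S. Nath. Differentially private aggregation of distributed time-series with transformation and encryption. In *SIGMOD*, 2010.
18. C. Sabater, A. Bellet, and J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. arXiv:2006.07218, 2020.
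19. A. Sahai and B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. In *STOC*, 2014.
20. E. Shi, T-H. H. Chan, E. Rieffel, R. Chow, and D. Song. Privacy-preserving aggregation of time-series data. In *NDSS*, 2011.
21. S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. In *SaTML*, 2025. arXiv:2407.03289.
22. J. Won, C. Y. T. Ma, D. K. Y. Yau, and N. S. V. Rao. Proactive fault-tolerant aggregation protocol for privacy-assured smart metering. In *INFOCOM*, 2014.
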